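# Universality of Convex Subsystem Reachable Sets in Coherently Controlled Open Quantum Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which sets of states a subsystem of a coherently controlled Markovian quantum system can be steered to. The remaining qubits start in the state $|0\rangle$, and neither the amplitude nor the duration of the controls is restricted.

Firstly, for every $k$ we construct a single system of finitely many qubits. Its noise is amplitude damping of the first qubit, its only control acts on the second qubit, and its drift $H_0+aH_1$ depends on one real coupling $a$. Every closed convex neighbourhood of the initial state of the last $k$ qubits is *exactly* their closed reachable set for a suitable, arbitrarily small $a$. The noiseless system is controllable for these couplings, and the Lie wedge is the sum of a line and a circular cone.

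Secondly, for a rational initial state, $a$ can be chosen rational if and only if the rational interior points of the set are computably enumerable. This condition is necessary for every system with rational data, so it classifies the convex neighbourhoods which such systems can reach.

Thirdly, the same sets occur for accessible systems, if engineered noise and full control of an auxiliary subsystem are admitted.

## Introduction

A quantum system in contact with an environment cannot be steered reversibly, yet it can be steered to states which no unitary evolution reaches. The first question of a systems theory is therefore what its reachable sets look like. For closed systems they are, up to closure, group orbits determined by the system Lie algebra. For Markovian open systems, the Lie semigroup approach [1, 2, 3] replaces this algebra by a Lie wedge. The wedge is known explicitly [1, Theorem 13], and it distinguishes systems which share a Lie algebra [1, Section 4.5]. It remains to pass from the wedge to the reachable set.

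This has been done for a single qubit [7, 8] and for several systems with generous controls. If an $n$-qubit system is unitarily controllable and amplitude damping of one qubit can be switched on and off, then every state is approximately reachable [4]. The same holds for permanent damping under fast and full unitary control [5], where coolability under general noise also has an algebraic criterion [6]. The case singled out as difficult in [4] is that of permanent noise, with the drift being needed for unitary controllability. This is condition (WH) of [1].

We show that in this case the reachable set of a subsystem can have any convex shape around the initial state. One damped qubit, one control and one adjustable coupling produce all of these shapes exactly. For rational data the only restriction is the one imposed by computability. The number of qubits is large and the drift is not a few-body Hamiltonian. We do not classify non-convex reachable sets.

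The closest earlier results are undecidability theorems. They concern products of channels from a prescribed finite set [9], digitised control [10], and exact membership in semigroups generated by matrix exponentials [11]. They do not determine which sets are reachable, and in our setting the controller may interrupt or blend operations at will.

Several ingredients are borrowed. Diophantine equations were applied to quantum control in [10]. Repeating a test which rarely returns a verdict goes back to [12, 13]. Quantum automata which apply rescaled matrices and restart on failure appear in [14], and automata which read the digits of a real amplitude appear in [15]. We also use singlet codes [16] and the stabilisation of a subspace by a compensating Hamiltonian [17].

The paper is structured as follows. Section 1 fixes the notation. Section 2 states the two theorems and realises a convex set by finitely many channels. Section 3 implements these channels with one damped qubit and one control, and Section 4 treats accessible systems. Section 5 gives applications. Two Lie algebra computations are placed in Appendix A.

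## 1 Background

### 1.1 Controlled Markovian Dynamics and Lie Wedges

Let $\mathfrak{her}(N)$, $\mathfrak{her}_0(N)$ and $\mathfrak{pos}_1(N)$ denote the Hermitian, the traceless Hermitian and the density matrices of size $N=2^n$. A coherently controlled system is given by

$$(\Sigma)\qquad \dot\rho=-\mathcal L_{u(t)}(\rho),\qquad \mathcal L_u=\mathrm i\,\mathrm{ad}_{H_d}+\mathrm i\sum_j u_j\,\mathrm{ad}_{H_{c,j}}+\Gamma .$$

Here $\Gamma=\sum_l\Gamma_{V_l}$ with $\Gamma_V(\rho)=\frac12(V^\dagger V\rho+\rho V^\dagger V)-V\rho V^\dagger$, and the controls $u_j(t)\in\mathbb R$ are piecewise constant. The system semigroup $\mathbf P_\Sigma$ is generated by the maps $e^{-t\mathcal L_u}$ with $t\ge0$. Following [1] we use three conditions.

- **(H)** The operators $\mathrm i\,\mathrm{ad}_{H_{c,j}}$ generate $\mathrm{ad}_{\mathfrak{su}(N)}$.
- **(WH)** They do not, but they do so together with $\mathrm i\,\mathrm{ad}_{H_d}$.
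- **(A)** The operators $\mathcal L_u$ generate the Lindblad-Kossakowski algebra $\mathfrak g^{LK}$, which consists of all linear maps from $\mathfrak{her}(N)$ to $\mathfrak{her}_0(N)$ [1, Theorem 5]. The system is then called accessible.

If the control algebra $\mathfrak k_c$ generates a closed group $\mathbf K$, the associated Lie wedge is [1, Theorem 13]

$$\mathfrak w_\Sigma=\mathfrak k_c\oplus\big(-\mathbb R_0^+\operatorname{conv}\{K\mathcal L_0K^{-1}\mid K\in\mathbf K\}\big). \tag{1.1}$$

We will use the jump expansion of $(\Sigma)$. The solution is a sum over the number of jumps, and an integral over their times, of terms which we call *branches*. In each branch the jump map $\rho\mapsto\sum_lV_l\rho V_l^\dagger$ alternates with the evolution $\dot\rho=G_u\rho+\rho G_u^\dagger$, where

$$G_u=-\mathrm i\Big(H_d+\sum_ju_jH_{c,j}\Big)-\tfrac12\sum_lV_l^\dagger V_l .$$

### 1.2 Reachable Sets of a Subsystem

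The last $k$ qubits form the *target*, of dimension $d=2^k$, and the others are ancillas. For $\rho_0\in\mathfrak{pos}_1(d)$ put

$$R_\Sigma(\rho_0):=\overline{\big\{\operatorname{tr}_{\rm anc}T\big(|0\dots0\rangle\langle0\dots0|\otimes\rho_0\big)\ \big|\ T\in\mathbf P_\Sigma\big\}} .$$

Interiors are taken in the affine space of Hermitian matrices of trace one. A closed convex set $C\subseteq\mathfrak{pos}_1(d)$ is *absorbing at* $\rho_0$ if, for some $\kappa\in(0,1]$,

$$(1-\kappa)\rho_0+\kappa\,\mathfrak{pos}_1(d)\subseteq C. \tag{1.2}$$

Every closed convex neighbourhood of $\rho_0$ in $\mathfrak{pos}_1(d)$ has this property. An absorbing set contains $\rho_0$ and is the closure of its interior.

A matrix is *rational* if its entries lie in $\mathbb Q(\mathrm i)$. A system is rational if the matrices of $\mathcal L_0$ and of all $\mathrm{ad}_{H_{c,j}}$ are. A closed convex set with non-empty interior is *enumerable* if its rational interior points form a computably enumerable (c.e.) set, that is, if some algorithm lists them.

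**Lemma 1.2.1.** *If the closed convex hull of a computable sequence of states has non-empty interior, then it is enumerable, uniformly in the sequence. In particular, if $(\Sigma)$ and $\rho_0$ are rational and $\operatorname{conv}R_\Sigma(\rho_0)$ has non-empty interior, then this set is enumerable.*

*Proof.* A point $\rho$ is interior to the closed convex hull of $\rho_1,\rho_2,\dots$ if and only if it is interior to $\operatorname{conv}\{\rho_1,\dots,\rho_t\}$ for some $t$. This means that

$$\min_{O\in\mathfrak{her}_0(d),\ \|O\|=1}\ \max_{i\le t}\ \operatorname{tr}O(\rho_i-\rho)>0 .$$

For rational $\rho$ the left side can be computed to any precision, so its positivity can be confirmed in finite time. For the second claim, controls with rational amplitudes and durations give a computable sequence which is dense in $R_\Sigma(\rho_0)$. □

## 2 Reachable Sets Associated to Open Quantum Systems

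### 2.1 Introduction

Let $\sigma_1^+$ be the operator $|0\rangle\langle1|$ on the first qubit, and let $\sigma_{x,2}$ be $\sigma_x$ on the second. Our main result is the following.

**Theorem 1.** *For every $k\ge1$ there are $n$ and rational Hermitian matrices $H_0,H_1$ on $n$ qubits such that the systems*

$$(\Sigma_a)\qquad \dot\rho=-\mathrm i\,[H_0+aH_1+u(t)\,\sigma_{x,2},\ \rho]-\Gamma_{\sigma_1^+}(\rho),\qquad a\in\mathbb R,$$

*with the last $k$ qubits as target, have the following properties.*

*(a) Condition (WH) holds for all but finitely many $a$.*

*(b) For every $\rho_0\in\mathfrak{pos}_1(d)$ and every closed convex set $C$ which is absorbing at $\rho_0$, there are arbitrarily small $a>0$ with $R_{\Sigma_a}(\rho_0)=C$.*

*(c) If $C$ is enumerable, these values of $a$ can be chosen rational. Conversely, if $\rho_0$ is rational and $R_{\Sigma_a}(\rho_0)=C$ for a rational $a$, then $C$ is enumerable.*

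**Remark 1.** The control leaves the noise invariant. Expand the drift with respect to the second qubit as $\mathbb 1\otimes h_1+\sum_\mu\sigma_\mu\otimes h_\mu$, and set

$$\begin{aligned}D_0&=\mathrm i\,\mathrm{ad}_{\mathbb 1\otimes h_1+\sigma_x\otimes h_x}+\Gamma_{\sigma_1^+},\\ D_1&=\mathrm i\,\mathrm{ad}_{\sigma_y\otimes h_y+\sigma_z\otimes h_z},\\ D_2&=\mathrm i\,\mathrm{ad}_{\sigma_z\otimes h_y-\sigma_y\otimes h_z}.\end{aligned}$$

Then Eqn. (1.1) becomes

$$\mathfrak w_{\Sigma_a}=\mathbb R\,\mathrm i\,\mathrm{ad}_{\sigma_{x,2}}\oplus-\Big\{t_0D_0+t_1D_1+t_2D_2\ \Big|\ t_0\ge\sqrt{t_1^2+t_2^2}\Big\}.$$

This is the shape found for the simplest single-qubit (WH) systems in [1, Eqn. (4.22)]. If $D_1$ vanished, the wedge would be one of the Lie semialgebras of [1, Chapter 5], generating an abelian two-parameter semigroup. Opening the ray $\mathbb R_0^+D_0$ to a circular cone thus suffices for universality.

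The systems of Theorem 1 have an invariant subspace and are not accessible. With more general noise, accessibility is no obstacle.

**Theorem 2.** *For every $k\ge1$ there is a register of qubits, with a subsystem $\mathbb C^M$ among its ancillas, with the following property. For every $\rho_0\in\mathfrak{pos}_1(d)$ and every closed convex set $C$ which is absorbing at $\rho_0$, there is a dissipator $\Gamma$ such that the system with $H_d=0$ and full Hamiltonian control of $\mathbb C^M$ satisfies (A) and $R_\Sigma(\rho_0)=C$. If $C$ is enumerable, the system can be chosen rational.*

The rest of this section contains the part common to both proofs.

### 2.2 Encoding a Convex Set in a Coupling Constant

Let $\mathcal Y$ be the set of non-zero $d\times d$ matrices over $\mathbb Z[\mathrm i]$. The rational states $\omega(y):=yy^\dagger/\operatorname{tr}(yy^\dagger)$ with $y\in\mathcal Y$ are dense in $\mathfrak{pos}_1(d)$. For a convex set $C$ put $\mathcal Y_C:=\{y\in\mathcal Y\mid\omega(y)\in\operatorname{int}C\}$.

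Fix a standard listing $W_1,W_2,\dots$ of the c.e. subsets of $\mathcal Y$. From one index of a set one can compute arbitrarily large indices of the same set [19]. Parametrise matrices as $y(\xi)=\xi_1-\xi_2+\mathrm i(\xi_3-\xi_4)$, where the $\xi_i$ are matrices over $\mathbb N=\{0,1,\dots\}$.

The Davis-Putnam-Robinson-Matiyasevich theorem [18] states that every c.e. set of tuples of natural numbers is the projection of the set of natural zeros of an integer polynomial. Hence there is an integer polynomial $P$, depending only on $d$, such that for natural arguments

$$\exists z:\ P(\xi,q,z)=0\quad\Longleftrightarrow\quad\exists e\ge1:\ q=2^{e^2}\text{ and }y(\xi)\in W_e. \tag{2.1}$$

Add one more variable $p$, and write $x=(\xi,q,p,z)\in\mathbb N^m$ and $y=y(\xi)$. For $a>0$ and $y\ne0$ define

$$r:=qa-2p-1,\qquad \lambda:=\frac{a^2}{a^2+P^2+r^2},\qquad \omega_a(x):=\lambda\,\omega(y)+(1-\lambda)\rho_0 .$$

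Let $\Omega_a$ be the set of all these states $\omega_a(x)$.

**Lemma 2.2.1.** *Let $C$ be closed and convex and satisfy Eqn. (1.2). Then $\Omega_a$ is a dense subset of $C$ for some arbitrarily small $a>0$. If $C$ is enumerable, this holds for $a=2^{-e^2}$ whenever $W_e=\mathcal Y_C$ and $4a^2\le\kappa$.*

*Proof.* If $C$ is enumerable, then $\mathcal Y_C$ is c.e., and we take $E=\{e\}$ with $W_e=\mathcal Y_C$. In general, order $\mathcal Y_C$ as a sequence and take $E=\{e_1<e_2<\dots\}$, where $W_{e_j}$ consists of its first $j$ terms. In both cases put

$$a=\sum_{e\in E}2^{-e^2}.$$

Choosing $\min E$ large makes $a$ as small as we like, so assume $4a^2\le\kappa$. For every $e\ge1$ we have

$$2^{e^2}a=2p_e+\mathbf 1_E(e)+\tau_e,\qquad p_e\in\mathbb N,\quad 0\le\tau_e\le4^{-e}. \tag{2.2}$$

Consider any $x$ with $y\neq0$. If $P\ne0$, then $P^2\ge1$. If $P=0$, then $q=2^{e^2}$ and $y\in W_e$ for some $e$, and if moreover $e\notin E$, then $|r|\ge\frac12$ by Eqn. (2.2). In these two cases $\lambda\le4a^2\le\kappa$, so $\omega_a(x)\in C$ by Eqn. (1.2). In the remaining case $y\in W_e\subseteq\mathcal Y_C$, and $\omega_a(x)\in C$ by convexity. Hence $\Omega_a\subseteq C$.

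Now let $y\in\mathcal Y_C$. For each $e\in E$ with $y\in W_e$, we can choose $x$ with this $y$, with $P=0$ and with $r=\tau_e$. If $E=\{e\}$, then $\tau_e=0$ and $\lambda=1$. Otherwise there are infinitely many such $e$, along which $\lambda\to1$. Thus $\omega(y)\in\overline{\Omega_a}$, and these points are dense in $C$. □

### 2.3 Realisation by Finitely Many Channels

Let $\chi_a$ be the pure qubit state with vector proportional to $|0\rangle+a|1\rangle$. For a word $w=j_1\dots j_t$ write $\Phi_w=\Phi_{j_t}\circ\dots\circ\Phi_{j_1}$.

**Proposition 2.3.1.** *There are a register of qubits $\mathcal W$ and channels $\Phi_1,\dots,\Phi_{m+1}$ on $\mathcal W\otimes\mathbb C^d$ of the form $\Phi_j(\varrho)=\hat\Phi_j(\chi_a\otimes\varrho)$, where the channels $\hat\Phi_j$ have rational Kraus operators and depend only on $d$, with the following properties.*

1. *If $C$ and $a$ are as in Lemma 2.2.1, the target marginals of the states $\Phi_w(|0\rangle\langle0|\otimes\rho_0)$ form a dense subset of $C$.*
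2. *There is a basis vector $|{\rm done}\rangle$ of $\mathcal W$ such that every state $|{\rm done}\rangle\langle{\rm done}|\otimes\rho$ is fixed by all $\Phi_j$.*

*Proof.* Let $v(x)\in\mathbb Z^\nu$ list the monomials in $x$ of degree at most $\deg P+2$, starting with $1$, so that $v(0)=|0\rangle$. Increasing $x_j$ by one replaces $v(x)$ by $M_jv(x)$ for a fixed integer matrix $M_j$. Regard $y$ as a vector in $\mathbb C^d\otimes\mathbb C^d$. There are rational matrices $T_\pm$ such that, for all $x$ and $a$,

$$T_+\big((|0\rangle+a|1\rangle)\otimes v(x)\big)=a\,y,\qquad T_-\big((|0\rangle+a|1\rangle)\otimes v(x)\big)=(Py,\ ry).$$

Choose an integer $c$ with $c^2\ge\|T_+^\dagger T_++T_-^\dagger T_-\|$ and $c\ge\|M_j\|$ for all $j$.

A positive semidefinite rational matrix is a sum of terms $\psi\psi^\dagger$ with rational $\psi$. This follows from Gaussian elimination and the four-square theorem. Hence $M_j/c$, and likewise the pair $T_\pm/c$, can be completed to a trace-preserving family by rational Kraus operators. We call the added outcomes *failure*.

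Let $\mathcal W$ consist of $\mathbb C^\nu$, two further basis vectors $|{\rm void}\rangle$ and $|{\rm done}\rangle$, and enough unused basis vectors to make its dimension a power of two. The unused vectors are treated like $|{\rm void}\rangle$. Every channel first measures whether $\mathcal W$ lies in $\mathbb C^\nu$, is void, or is done. If it is done, nothing happens. Otherwise the channels act as follows, and the qubit $\chi_a$ is always discarded.

- For $j\le m$, the channel $\Phi_j$ applies $M_j/c$ on $\mathbb C^\nu$. On failure, or if $\mathcal W$ was void, it sets $\mathcal W$ to $|{\rm void}\rangle$. The target is untouched.
- The channel $\Phi_{m+1}$ applies the pair $T_\pm/c$. On the outcome $T_+/c$ it replaces the target by the first factor of the output space $\mathbb C^d\otimes\mathbb C^d$ and sets $\mathcal W$ to $|{\rm done}\rangle$. On the outcome $T_-/c$ it sets $\mathcal W$ to $|{\rm done}\rangle$ and keeps the target. On failure, or if $\mathcal W$ was void, it sets $\mathcal W$ to $|0\rangle$ and keeps the target.

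All Kraus operators are rational, and property 2 holds. Applied to $v(x)v(x)^\dagger\otimes\rho_0$, the two outcomes $T_\pm/c$ together produce

$$\frac{\|y\|^2\,(a^2+P^2+r^2)}{c^2(1+a^2)}\ |{\rm done}\rangle\langle{\rm done}|\otimes\omega_a(x),$$

which is read as zero if $y=0$. Therefore all $\Phi_j$ preserve the convex cone spanned by

$$v(x)v(x)^\dagger\otimes\rho_0,\qquad|{\rm void}\rangle\langle{\rm void}|\otimes\rho_0,\qquad|{\rm done}\rangle\langle{\rm done}|\otimes\omega_a(x).$$

So all target marginals lie in $\operatorname{conv}(\Omega_a\cup\{\rho_0\})\subseteq C$.

Conversely, fix $x$ with $y\ne0$. Consider the word with $x_j$ letters $j$ for each $j\le m$, followed by the letter $m+1$. It maps $|0\rangle\langle0|\otimes\rho_0$ to

$$(1-\theta)\,|0\rangle\langle0|\otimes\rho_0+\theta\,|{\rm done}\rangle\langle{\rm done}|\otimes\omega_a(x)$$

for some $\theta>0$. Repeating this word drives the target to $\omega_a(x)$, and $\Omega_a$ is dense in $C$. □

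## 3 Systems Satisfying Condition (WH)

We now build a system in which every $\Phi_w$ can be approximated, while no control produces anything other than a mixture of the $\Phi_w$. The difficulty is that all discarded information must leave through one damped qubit. If the time taken depended on this information, the controls could exploit the delay as a form of feedback. We prevent this by storing the information in singlet states.

### 3.1 Reduction to Two Channels

Add a register of qubits holding a classical pair $(\ell,j)\in\{0,1,2\}\times\{0,\dots,m+1\}$, initially $(0,0)$. Let $\mathcal R$ be this register together with $\mathcal W$ and the target, and let $\varrho_0=|0\rangle\langle0|\otimes\rho_0$ be its initial state. Define two channels on $\mathcal R$. Both first measure $(\ell,j)$, and do nothing more on unused values.

- $\Psi_1$ replaces $\ell$ by $\min(\ell+1,2)$.
- $\Psi_0$ replaces $j$ by $\min(j+1,m+1)$ if $\ell=2$. If $\ell=1$ and $j\ge1$, it applies $\Phi_j$ and sets $j=0$. In all cases it then sets $\ell=0$.

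For every binary string $\beta$, the channel $\Psi_\beta$ acts on $\varrho_0$ by applying some $\Phi_w$. Call a maximal run of ones *short* if it has length one and *long* otherwise. A *code* for $w=j_1\dots j_t$ is a string ending in $0$ which has $j_1$ long runs, then at least one short run, then $j_2$ long runs, then at least one short run, and so on. Every code for $w$ applies exactly $\Phi_w$. Finally,

$$\Psi_b(\varrho)=\sum_\alpha K_{b\alpha}(\chi_a\otimes\varrho)K_{b\alpha}^\dagger,\qquad\sum_\alpha K_{b\alpha}^\dagger K_{b\alpha}=\mathbb 1,$$

with rational $K_{b\alpha}:\mathbb C^2\otimes\mathcal R\to\mathcal R$ independent of $a$.

### 3.2 The Drift Hamiltonian

A *singlet* is an $SU(2)$-invariant vector $\zeta\in(\mathbb C^2)^{\otimes g}$. It is then invariant under $SL(2,\mathbb C)$, so that for every $2\times2$ matrix $F$,

$$F^{\otimes g}\zeta=(\det F)^{g/2}\,\zeta. \tag{3.1}$$

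On eight qubits, two rational orthonormal singlets are

$$\tfrac14\big(|01\rangle-|10\rangle\big)^{\otimes4}\qquad\text{and}\qquad\tfrac1{12}\Big(2|0011\rangle+2|1100\rangle-\big(|01\rangle+|10\rangle\big)^{\otimes2}\Big)^{\otimes2}.$$

Taking tensor products, we obtain some $g\ge8$ and rational orthonormal singlets $\zeta_{b\alpha}$ on $g$ qubits, one for each $K_{b\alpha}$.

The system consists of a damped qubit $\mathsf A$, a controlled qubit $\mathsf B$, a clock, $g$ scratch qubits and $\mathcal R$. The clock has basis $|i\rangle$ with $i\in\mathbb Z_S$, where $S\ge g+2$ is a power of two. On the scratch qubits and $\mathcal R$ define

$$J\big(|b,b',0,\dots,0\rangle\otimes\varphi\big):=\sum_\alpha\zeta_{b\alpha}\otimes K_{b\alpha}\big(|b'\rangle\otimes\varphi\big),\qquad b,b'\in\{0,1\},$$

and let $J$ vanish on the orthogonal complement of these vectors. Then $J$ is a partial isometry. Moreover $J^2=0$, since singlets have Hamming weight $g/2>2$.

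To each $i\in\{0,\dots,S-1\}$ assign a scratch qubit $j_i$ and an operator $U_i$ as follows. Superscripts in parentheses refer to scratch qubits.

| $i$ | $j_i$ | $U_i$ |
|---|---|---|
| $0$ | $1$ | $\mathrm{CNOT}_{\mathsf B\to(1)}\,\big(\mathbb 1-\mathrm ia\,\sigma_y^{(2)}\big)$ |
| $1$ | $3$ | $J+J^\dagger+\mathbb 1-J^\dagger J-JJ^\dagger$ |
| $\ge2$ | $\min(i-1,g)$ | $\mathbb 1$ |

The operator $U_1$ is unitary, and so is $U_0/\sqrt{1+a^2}$. With $\Pi^{(j)}=|0\rangle\langle0|^{(j)}$, put

$$H(a):=\sum_{i\in\mathbb Z_S}\Big[\,|0\rangle\langle0|_{\mathsf A}\otimes|i\rangle\langle i|\otimes\sigma_x^{(j_i)}+\Big(|1\rangle\langle0|_{\mathsf A}\otimes|i+1\rangle\langle i|\otimes U_i\Pi^{(j_i)}+\text{h.c.}\Big)\Big]. \tag{3.2}$$

This is affine in $a$ with rational coefficients. Let $(\Sigma_a')$ be the system with drift $H(a)$, control $H_c=\sigma_x$ on $\mathsf B$, and Lindblad term $V=|0\rangle\langle1|_{\mathsf A}$.

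Write $|0,i\rangle$ and $|1,i\rangle$ for the joint basis of $\mathsf A$ and the clock. For each $i$, the generator $G_u$ preserves the sum of the sectors $|0,i\rangle$ and $|1,i+1\rangle$, which we call *stage* $i$. A jump ends stage $i$ and starts stage $i+1$. A passage through all $S$ stages is a *cycle*.

### 3.3 Outer Approximation

**Lemma 3.3.1.** *Fix a control. Suppose that a cycle starts with $\mathsf B$ and $\mathcal R$ in the state $\sigma\otimes\varrho$, and with all scratch qubits in $|0\rangle$.*

1. *The branches in which the cycle ends at time $t$ have total density $\sum_b\sigma_b(t)\otimes\Psi_b(\varrho)$, with the scratch qubits again in $|0\rangle$. The operators $\sigma_b(t)\ge0$ do not depend on $\varrho$.*
2. *The branches in which it has not ended by time $t$ have as total marginal on $\mathcal R$ a non-negative combination of $\varrho$, $\Psi_0(\varrho)$ and $\Psi_1(\varrho)$, with coefficients independent of $\varrho$.*

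*In both cases $b$ is the value of the first scratch qubit at the end of stage $0$. The remaining duration of the cycle is independent of $b$ and has a fixed distribution with finite mean.*

*Proof.* Stage $0$ does not act on $\mathcal R$ or on the scratch qubits $3,\dots,g$. The second scratch qubit is in the state $|0\rangle$ in the sector $|0,0\rangle$, and in the state $\chi_a$ in the sector $|1,1\rangle$. So stage $0$ ends with a density

$$\sigma'\otimes\chi_a\otimes|0\dots0\rangle\langle0\dots0|\otimes\varrho, \tag{3.3}$$

where $\sigma'\ge0$ acts on $\mathsf B$ and the first scratch qubit and does not depend on $\varrho$.

In the later stages the drift acts trivially on $\mathsf B$. The control therefore rotates $\mathsf B$ by a unitary which does not depend on the intermediate jump times, and we suppress this rotation.

Let $i\ge1$. On the span of the three vectors

$$|0,i\rangle|0\rangle^{(j_i)}\varphi,\qquad|0,i\rangle|1\rangle^{(j_i)}\varphi,\qquad|1,i+1\rangle\,U_i\big(|0\rangle^{(j_i)}\varphi\big),$$

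numbered $0,1,2$, the generator $G_0$ acts by the matrix

$$\Lambda=\begin{pmatrix}0&-\mathrm i&-\mathrm i\\-\mathrm i&0&0\\-\mathrm i&0&-\frac12\end{pmatrix}.$$

We have $\Lambda+\Lambda^\dagger=-\operatorname{diag}(0,0,1)$. An eigenvector with imaginary eigenvalue would have vanishing last component. The last and first rows would then force the other components to vanish. Hence $e^{t\Lambda}$ decays exponentially. Put

$$f(t)=\big((e^{t\Lambda})_{20},\,(e^{t\Lambda})_{21}\big),\qquad F(t)=f(t)^\dagger f(t),$$

so that $\int_0^\infty F(t)\,dt=\mathbb 1_2$. A stage $i\ge1$ of duration $t$ acts by $|0\rangle f(t)$ on the scratch qubit $j_i$, followed by $U_i$.

In particular, stage $1$ applies $J$ to Eqn. (3.3) after a time with probability density $F_{00}$. The result $\Xi$ has its scratch qubits supported on singlets. Since the $\zeta_{b\alpha}$ are orthonormal,

$$\operatorname{tr}_{\rm scratch}\Xi=\sum_b\langle b|\sigma'|b\rangle\otimes\Psi_b(\varrho). \tag{3.4}$$

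While stage $1$ is in progress, the components before and after the application of $J$ have orthogonal states of $\mathsf A$. Their contribution to the marginal on $\mathcal R$ is thus of the form claimed in 2.

Now integrate over the durations of the stages $2,\dots,S-1$, with their sum fixed at $t$. This resets the scratch qubits to $|0\rangle$ and leaves $\operatorname{tr}_{\rm scratch}(E(t)\Xi)$. Here $E(t)\ge0$ is the convolution of one factor $F$ for each scratch qubit and of $S-g-2$ scalar factors $F_{00}$. Its Laplace transform is

$$\hat E(z)=\hat F(z)^{\otimes g}\,\hat F_{00}(z)^{S-g-2}.$$

By Eqn. (3.1), $\hat E(z)$ is a scalar on the singlet space. By uniqueness of the Laplace transform, $E(t)$ acts there as a scalar $h(t)$. Since $\hat F(0)=\mathbb 1_2$, the function $h$ is a probability density, and it decays exponentially. Together with Eqn. (3.4), this proves 1 and the statement on durations.

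These last stages do not act on $\mathcal R$, so their finished and unfinished branches together have the same marginal on $\mathcal R$ as $\Xi$. The unfinished ones therefore contribute $1-\int_0^th$ times that marginal. This proves 2. □

**Proposition 3.3.1.** *For every control and every time, the marginal of $(\Sigma_a')$ on $\mathcal R$ lies in the closed convex hull of the states $\Psi_\beta(\varrho_0)$.*

*Proof.* By induction and part 1 of Lemma 3.3.1, each cycle starts with a density of the form $\sum_\beta\sigma_\beta(t)\otimes\Psi_\beta(\varrho_0)$, where $\sigma_\beta(t)\ge0$. Sort the jump expansion by the number of completed cycles, and apply part 2 to the cycle in progress. □

### 3.4 Inner Approximation

**Proposition 3.4.1.** *For every word $w$, the target marginal of $\Phi_w(|0\rangle\langle0|\otimes\rho_0)$ belongs to $R_{\Sigma_a'}(\rho_0)$.*

*Proof.* Short strong pulses show that conjugation by the unitary $H_c$ belongs to $\overline{\mathbf P}_{\Sigma_a'}$. By the Trotter formula, so does the evolution with noise $\Gamma_V$ and Hamiltonian

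$$(1-s)H(a)+s\,H_cH(a)H_c,\qquad s\in[0,1].$$

We may therefore use a piecewise constant $s$ as the control. Then $\mathsf B$ stays in $|0\rangle$, and the CNOT in Eqn. (3.2) is replaced by $(1-s)\mathbb 1+s\sigma_x^{(1)}$.

Stage $0$ now takes place in a four-dimensional space, given by two sectors and two values of the first scratch qubit. The argument used for $\Lambda$ shows that it decays exponentially for constant $s$. By compactness this holds uniformly in $s$.

By Lemma 3.3.1, the cycles define a classical random sequence of bits and durations. The marginal on $\mathcal R$ is the average of $\Psi_\beta(\varrho_0)$, where $\beta$ lists the bits of the completed cycles and possibly that of the current one. If $s$ is constant throughout a stage $0$, the first scratch qubit leaves it in a state proportional to $(1-s)|0\rangle+s|1\rangle$. The bit then equals $1$ with probability

$$\pi(s)=\frac{s^2}{s^2+(1-s)^2},$$

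independently of the past and of the durations.

Let $\varepsilon>0$ be small, and use intervals of length $\varepsilon^{-3}$. For each letter $j$ of $w$, take $j$ intervals with $s=1$ and then one with $s=\varepsilon$. Follow each of these by a *pause*, which is an interval with $s=0$. Call a bit *interior* to an interval if its stage $0$ lies within that interval. The following events have probability tending to one as $\varepsilon\to0$.

(i) Every interval has between $\varepsilon^{-5/2}$ and $\varepsilon^{-7/2}$ interior bits. Indeed, at constant $s$ the time needed to finish the current cycle and $\lceil\varepsilon^{-5/2}\rceil$ further ones has mean $O(\varepsilon^{-5/2})$. The mean number of jumps in an interval is at most $\varepsilon^{-3}$, because $\|V\|=1$. Both bounds follow from Markov's inequality.

(ii) In every interval with $s=\varepsilon$, some interior bit is $1$, the first and last are $0$, and no two adjacent ones both equal $1$. Given (i), the three failure probabilities are at most $(1-\pi)^{\varepsilon^{-5/2}}$, $2\pi$ and $\pi^2\varepsilon^{-7/2}$, where $\pi=\pi(\varepsilon)\sim\varepsilon^2$.

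At most one bit lies between the interior bits of two consecutive intervals. Next to an interval with $s=1$, it can only lengthen the run of ones. Next to an interval with $s=\varepsilon$, it can only add a short run. Thus on the events (i) and (ii), each interval with $s=1$ gives exactly one long run, and each interval with $s=\varepsilon$ gives at least one short run and no long run. The final pause supplies closing zeros. So $\beta$ is a code for $w$ with probability tending to one. □

### 3.5 Restoring Hamiltonian Controllability

The Hamiltonians of $(\Sigma_a')$ preserve the stages, so (WH) fails. We therefore embed $(\Sigma'_a)$ in a larger system, as a subspace which is invariant only while the noise is present.

Replace $\mathsf A$ by four qubits and let $\tilde V=|0\rangle\langle1|$ act on the first of them. Define an isometry $\iota$, extended by the identity on the other factors, by

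$$\iota|0\rangle=|0000\rangle,\qquad\iota|1\rangle=\tfrac35|1000\rangle+\tfrac45|0100\rangle .$$

Put $P_1=\iota\iota^\dagger$, $P_2=\mathbb 1-P_1$ and $B=\frac{\mathrm i}2P_2\tilde V^\dagger\tilde VP_1$. For a Hermitian matrix $Y=P_2YP_2$, define $H_0$ and $H_1$ by

$$H_0+aH_1:=\tfrac9{25}\,\iota H(a)\iota^\dagger+B+B^\dagger+Y. \tag{3.5}$$

The proof of the next result is given in Appendix A.

**Lemma 3.5.1.** *There is a rational $Y$ for which $\mathrm i\,\mathrm{ad}_{H_0}$ and $\mathrm i\,\mathrm{ad}_{H_c}$ generate $\mathrm{ad}_{\mathfrak{su}(N)}$, where $N$ is the dimension of the enlarged system.*

*Proof of Theorem 1.* Take this $Y$ in Eqn. (3.5). Order the qubits so that $\tilde V=\sigma_1^+$, $H_c=\sigma_{x,2}$, and the target comes last. The construction depends only on $k$.

(a) Choose iterated commutators of drift and control which form a basis of $\mathrm{ad}_{\mathfrak{su}(N)}$ at $a=0$. Their determinant is a non-zero polynomial in $a$.

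(b) Let $\tilde G_u$ be the no-jump generator of $(\Sigma_a)$. By the choice of $B$,

$$P_2\tilde G_uP_1=-\mathrm iB-\tfrac12P_2\tilde V^\dagger\tilde VP_1=0 .$$

Since $\tilde V\iota=\frac35\iota V$, it follows that $\tilde G_u\iota=\frac9{25}\,\iota\,G_{25u/9}$. The initial state is supported on the range of $\iota$. There $(\Sigma_a)$ coincides with $(\Sigma_a')$ up to a rescaling of time and control, so $R_{\Sigma_a}(\rho_0)=R_{\Sigma_a'}(\rho_0)$.

Choose $a$ by Lemma 2.2.1. Since $C$ is closed and convex, Propositions 2.3.1 and 3.3.1 give $R_{\Sigma_a'}(\rho_0)\subseteq C$. Propositions 2.3.1 and 3.4.1 give the reverse inclusion.

(c) This follows from Lemmas 2.2.1 and 1.2.1. □

## 4 Systems Satisfying Condition (A)

In this section let $\mathcal R'=\mathcal W\otimes\mathbb C^d$. We add a selector $\mathbb C^M$ with basis $|0\rangle,\dots,|M-1\rangle$, and denote its last basis vector by $|*\rangle$. For an operator $\rho$ on $\mathbb C^M\otimes\mathcal R'$ write $\rho_{jj}=\langle j|\rho|j\rangle$. The following lemma is also proved in Appendix A.

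**Lemma 4.0.1.** *If $M$ is a sufficiently large power of two, there is a rational linear map $\Delta:\mathfrak{her}(\mathcal R')\to\mathfrak{her}_0(\mathbb C^M\otimes\mathcal R')$ such that $\Theta:\rho\mapsto\Delta(\rho_{**})$ and $\mathrm{ad}_{\mathfrak{su}(M)\otimes\mathbb 1}$ generate $\mathfrak g^{LK}$.*

*Proof of Theorem 2.* Fix such an $M\ge m+3$. Take $a$ from Lemma 2.2.1 and the channels $\Phi_j$ from Proposition 2.3.1, and put $\Phi_j=\mathrm{id}$ for $m+1<j\le M-2$.

Let $\mathcal C$ be the set of states $\varrho$ on $\mathcal R'$ for which every $\Phi_w(\varrho)$, including $\varrho$ itself, has its target marginal in $C$. This set is compact, convex and invariant under all $\Phi_j$, and it contains $|0\rangle\langle0|\otimes\rho_0$. Let $\rho_*\in\operatorname{int}C$. Channels contract the trace norm, so $\mathcal C$ contains every state close to the fixed point $|{\rm done}\rangle\langle{\rm done}|\otimes\rho_*$. Hence $\mathcal C$ has non-empty interior, and so has

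$$\mathcal K:=\operatorname{conv}\{\sigma\otimes\varrho\mid\sigma\in\mathfrak{pos}_1(M),\ \varrho\in\mathcal C\}.$$

Choose a rational interior point $\tau$ of $\mathcal K$. It is positive definite. For small $\delta>0$, the map $\varrho\mapsto\tau\operatorname{tr}\varrho+\delta\Delta(\varrho)$ is therefore a channel which sends all states into $\mathcal K$. Thus

$$-\Gamma(\rho):=\sum_{j=1}^{M-2}|0\rangle\langle0|\otimes\Phi_j(\rho_{jj})+\tau\operatorname{tr}\rho_{**}+\delta\,\Theta(\rho)-\tfrac12\big\{(\mathbb 1-|0\rangle\langle0|)\otimes\mathbb 1,\ \rho\big\}_+$$

defines a dissipator of Lindblad form.

The no-jump evolution acts only on the selector, so it preserves the cone $\mathbb R_0^+\mathcal K$. The jump map preserves this cone as well. Hence $R_\Sigma(\rho_0)\subseteq C$.

Conversely, rotate the selector quickly from $|0\rangle$ to $|j\rangle$, where $1\le j\le m+1$, and wait. In the limit this maps $|0\rangle\langle0|\otimes\varrho$ to $|0\rangle\langle0|\otimes\Phi_j(\varrho)$. Proposition 2.3.1 now gives $R_\Sigma(\rho_0)=C$.

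Finally, $-\Gamma/\delta$ is affine in $1/\delta$ with constant term $\Theta$. By Lemma 4.0.1 and the determinant argument of Theorem 1(a), condition (A) fails for at most finitely many $\delta$. Choose a small rational $\delta$ outside this set. The system is then rational whenever $a$ is. □

## 5 Applications

### 5.1 Classification and Optimal Fidelities

Lemma 1.2.1 and the two theorems immediately give the following.

**Corollary 5.1.1.** *Let $\rho_0$ be rational, and let $C$ be closed, convex and absorbing at $\rho_0$. The following are equivalent.*

1. *$C$ is enumerable.*
2. *$C=\operatorname{conv}R_\Sigma(\rho_0)$ for some rational system with any number of ancillas, controls and Lindblad terms.*
3. *$C=R_{\Sigma_a}(\rho_0)$ for some rational $a$ at which (WH) holds.*
4. *$C=R_\Sigma(\rho_0)$ for some rational accessible system.*

**Example 1.** Let $k=1$ and $\rho_0=\frac12\mathbb 1$. For one coupling the reachable set is a cube in the Bloch ball. For another it is the convex hull of a small central ball and a prescribed Cantor set of pure states. Exactly the pure states in that Cantor set can then be approached. If the noise were switchable, both systems could approach every state [4].

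A real number is *left-c.e.* if it is the supremum of a computable sequence of rationals. Halting probabilities are non-computable examples.

**Corollary 5.1.2.** *Let $k=1$, and let $f(a)$ be the maximum of $\langle1|\rho|1\rangle$ over $R_{\Sigma_a}(|0\rangle\langle0|)$. The positive values of $f$ at rational couplings are exactly the left-c.e. numbers in $(0,1]$.*

*Proof.* For rational $a$, the number $f(a)$ is the supremum of a computable sequence, as in Lemma 1.2.1. Conversely, let $t\in(0,1]$ be left-c.e. Then $\{\rho\in\mathfrak{pos}_1(2)\mid\langle1|\rho|1\rangle\le t\}$ is enumerable and satisfies Eqn. (1.2) with $\kappa=t$, so Theorem 1 applies. □

**Corollary 5.1.3.** *Let $\rho_0$ be rational. Consider a property of sets of states which holds for some, but not all, enumerable sets absorbing at $\rho_0$. No algorithm decides, given a rational $a$ at which (WH) holds, whether $R_{\Sigma_a}(\rho_0)$ has this property.*

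*Proof.* Take one such set with the property and one without it. Choose a rational $\kappa>0$ such that both contain $C_0=(1-\kappa)\rho_0+\kappa\,\mathfrak{pos}_1(d)$. Let $C_e$ be the closed convex hull of $C_0\cup\omega(W_e)$. Both sets occur among the $C_e$.

By Lemma 1.2.1, an index of $\mathcal Y_{C_e}$ can be computed from $e$. By Lemma 2.2.1 and the proof of Theorem 1, we can then compute a rational $a$, below all positive exceptional values of Theorem 1(a), with $R_{\Sigma_a}(\rho_0)=C_e$. An algorithm would thus decide a non-trivial property of the sets $W_e$, contrary to Rice's theorem [19]. □

### 5.2 Outlook

The couplings used here are finely tuned, and we make no claim about typical drifts. Three questions remain open. The first is whether the noise and control of Theorem 1 can be combined with condition (A) in one system. The second is whether the drift can be restricted to two-body interactions. The third is which non-convex sets occur.

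## Appendix A: Lie Algebra Generation: Supplementary Proofs

*Proof of Lemma 3.5.1.* Write operators in blocks with respect to $P_1$ and $P_2$. The second block has size $N_2=7N/8$. We have $H_c=C_1\oplus C_2$ and $BC_1=C_2B$. Let $H'=\frac9{25}\iota H(0)\iota^\dagger$ be the first diagonal block of $H_0$.

*Step 1.* In the first block, $\ker B$ contains no non-zero $H'$-invariant subspace. Indeed, $\ker B$ corresponds to the vectors $\psi=\sum_i|0,i\rangle\psi_i$. If $H(0)\psi$ is again of this form, then $\Pi^{(j_i)}\psi_i=0$ for all $i$. If $H(0)^2\psi$ is too, then also $\Pi^{(j_i)}\sigma_x^{(j_i)}\psi_i=0$. Hence $\psi=0$.

*Step 2.* Choose a rational Hermitian $Y_0$ on the second block such that

- $Y_0$ and $[C_2,Y_0]$ are invertible, and
- $\mathrm iY_0$ and $\mathrm iC_2$ generate an algebra containing $\mathfrak{su}(N_2)$.

Both conditions are Zariski open, so it suffices to satisfy each separately. The first holds for $\sigma_z$ on $\mathsf B$. For the second, take an orthonormal basis in which no off-diagonal entry of $C_2$ vanishes. Let $Y_0$ be diagonal in this basis, with pairwise distinct differences of eigenvalues. Polynomials in $\mathrm{ad}_{Y_0}$ then isolate each off-diagonal matrix unit from $C_2$ in the complexified algebra.

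Put $Y=Y_0/\varepsilon$. Let $\mathfrak h_\varepsilon\subseteq\mathfrak u(N)$ be generated by $\mathrm iH_c$ and $\mathrm i\varepsilon H_0$, where

$$\varepsilon H_0=\begin{pmatrix}\varepsilon H'&\varepsilon B^\dagger\\\varepsilon B&Y_0\end{pmatrix}.$$

This matrix is also defined at $\varepsilon=0$, where the generated algebra has dimension at least $N_2^2-1$. By lower semicontinuity, $\dim\mathfrak h_\varepsilon\ge N_2^2-1$ for small $\varepsilon$.

*Step 3.* The algebra $\mathfrak h_\varepsilon$ is irreducible for small $\varepsilon>0$. Otherwise, along a sequence $\varepsilon\to0$, it commutes with non-scalar Hermitian matrices

$$X=\begin{pmatrix}X_1&Z^\dagger\\Z&X_2\end{pmatrix},$$

which we normalise by $\operatorname{tr}X_2=0$ and $\|X\|=1$. Commutation with $H_c$ gives $[C_i,X_i]=0$ and $C_2Z=ZC_1$. Commutation with $H_0$ gives

$$\begin{aligned}Y_0Z&=\varepsilon(ZH'+X_2B-BX_1),\\ [Y_0,X_2]&=\varepsilon(ZB^\dagger-BZ^\dagger),\\ [H',X_1]&=Z^\dagger B-B^\dagger Z .\end{aligned}$$

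Pass to a convergent subsequence. Then $Z\to0$. The limit of $X_2$ is traceless and commutes with $Y_0$ and $C_2$, so it is zero. Hence the limit $\bar X$ of $X_1$ is non-zero, and it commutes with $H'$ and $C_1$.

Furthermore $Z/\varepsilon\to-Y_0^{-1}B\bar X$, so $C_2Z=ZC_1$ yields $[C_2,Y_0^{-1}]B\bar X=0$. The commutator equals $-Y_0^{-1}[C_2,Y_0]Y_0^{-1}$ and is invertible, so $B\bar X=0$. The range of $\bar X$ now contradicts Step 1.

*Step 4.* Take a small rational $\varepsilon>0$. The centre of $\mathfrak h_\varepsilon$ consists of scalars. Its derived algebra is therefore an irreducible subalgebra of $\mathfrak{su}(N)$, of dimension at least $\frac{49}{64}N^2-2>\frac12N(N+1)$. A proper irreducible subalgebra of $\mathfrak{su}(N)$ has dimension at most $\frac12N(N+1)$, by the classification in [20]. Hence the derived algebra is $\mathfrak{su}(N)$. □

*Proof of Lemma 4.0.1.* Identify $\mathfrak{her}(\mathbb C^M\otimes\mathcal R')$ with $\mathfrak{her}(M)\otimes\mathfrak{her}(\mathcal R')$. For $E,Z\in\mathfrak{her}(M)$, let $|E)(Z|$ be the map $\sigma\mapsto E\operatorname{tr}(Z\sigma)$. Write $P_\psi=|\psi\rangle\langle\psi|$.

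Let $A_1,\dots,A_t$ be a rational basis of $\operatorname{End}(\mathfrak{her}(\mathcal R'))$, and let $A_0$ be the orthogonal projection onto $\mathfrak{her}_0(\mathcal R')$. For large $M$ we can choose linearly independent rational $E_1,\dots,E_t\in\mathfrak{her}_0(M)$ which annihilate $|*\rangle$. Put

$$\Theta=|\mathbb 1)(P_*|\otimes A_0+\sum_{i=1}^t|E_i)(P_*|\otimes A_i .$$

This map has the required form. Let $\mathfrak h\subseteq\mathfrak g^{LK}$ be the generated algebra, which is invariant under conjugation by $SU(M)$.

The subgroup $SU(M-1)$ which fixes $|*\rangle$ also fixes $\mathbb 1$ and $P_*$. It acts absolutely irreducibly on the traceless Hermitian matrices which annihilate $|*\rangle$. Averaging over it isolates the first term of $\Theta$, and Burnside's theorem allows the $E_i$ to be replaced by arbitrary such matrices. After conjugating by $SU(M)$, we see that $\mathfrak h$ contains

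$$|\mathbb 1)(Z|\otimes A_0\quad\text{and}\quad|E)(P_\psi|\otimes A$$

for all $Z$ and $A$, all unit vectors $\psi$, and all traceless $E$ with $E\psi=0$.

Let $e_{\alpha\beta}$ be matrix units of $\operatorname{End}(\mathfrak{her}(\mathcal R'))$. For distinct $\alpha,\beta,\gamma$,

$$\big[\,|E)(P_\psi|\otimes e_{\alpha\gamma},\ |E')(P_{\psi'}|\otimes e_{\gamma\beta}\,\big]=\langle\psi|E'|\psi\rangle\ |E)(P_{\psi'}|\otimes e_{\alpha\beta}.$$

If $\psi'$ is not parallel to $\psi$, we can choose a traceless $E'$ with $E'\psi'=0$ and $\langle\psi|E'|\psi\rangle\ne0$. The singular traceless matrices span $\mathfrak{her}_0(M)$, and these $P_{\psi'}$ span $\mathfrak{her}(M)$. Hence

$$|E)(Z|\otimes e_{\alpha\beta}\in\mathfrak h\qquad\text{for all }E\in\mathfrak{her}_0(M),\ Z\in\mathfrak{her}(M),\ \alpha\ne\beta. \tag{A.1}$$

Split the space into

$$\mathcal U_0=\mathbb R\,\mathbb 1\otimes\mathbb 1,\qquad\mathcal U_1=\mathfrak{her}_0(M)\otimes\mathfrak{her}(\mathcal R'),\qquad\mathcal U_2=\mathbb 1\otimes\mathfrak{her}_0(\mathcal R').$$

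The elements in Eqn. (A.1) with traceless $Z$ generate $\mathfrak{sl}(\mathcal U_1)$. Those with $Z=\mathbb 1$ lie in $\operatorname{Hom}(\mathcal U_0\oplus\mathcal U_2,\mathcal U_1)$ and have no common kernel there, so commutators with $\mathfrak{sl}(\mathcal U_1)$ give this whole space. For traceless $Z\ne0$, the map $|\mathbb 1)(Z|\otimes A_0$ is a surjective element of $\operatorname{Hom}(\mathcal U_1,\mathcal U_2)$, so we obtain this whole space too.

Commutators of matrix units now give every map of trace zero with range in $\mathcal U_1\oplus\mathcal U_2=\mathfrak{her}_0(\mathbb C^M\otimes\mathcal R')$. Finally, $|\mathbb 1)(\mathbb 1|\otimes A_0\in\mathfrak h$ has non-zero trace. Thus $\mathfrak h=\mathfrak g^{LK}$. □

## Bibliography

[1] C. O'Meara, *A Lie Theoretic Framework for Controlling Open Quantum Systems*, dissertation, Technische Universität München, arXiv:2510.04719.

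[2] G. Dirr, U. Helmke, I. Kurniawan and T. Schulte-Herbrüggen, *Lie-semigroup structures for reachability and control of open quantum systems*, Rep. Math. Phys. **64**, 93 (2009).

[3] C. O'Meara, G. Dirr and T. Schulte-Herbrüggen, *Illustrating the geometry of coherently controlled unital open quantum systems*, IEEE Trans. Autom. Contr. **57**, 2050 (2012).

[4] V. Bergholm, F. K. Wilhelm and T. Schulte-Herbrüggen, *Arbitrary n-qubit state transfer implemented by coherent control and simplest switchable local noise*, arXiv:1605.06473.

[5] G. Dirr, F. vom Ende and T. Schulte-Herbrüggen, *Reachable sets from toy models to controlled Markovian quantum systems*, arXiv:1905.01224.

[6] E. Malvetti, F. vom Ende, G. Dirr and T. Schulte-Herbrüggen, *Reachability, coolability, and stabilizability of open Markovian quantum systems with fast unitary control*, arXiv:2308.00561.

[7] L. Lokutsievskiy and A. Pechen, *Reachable sets for two-level open quantum systems driven by coherent and incoherent controls*, J. Phys. A **54**, 395304 (2021).

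[8] D. A. Abraamian, L. V. Lokutsievskiy and A. N. Pechen, *Fundamental limits on state preparation for an open qubit*, arXiv:2607.04320.

[9] M. M. Wolf, T. S. Cubitt and D. Pérez-García, *Are problems in quantum information theory (un)decidable?*, arXiv:1111.5425.

[10] D. I. Bondar and A. N. Pechen, *Uncomputability and complexity of quantum control*, arXiv:1907.10082.

[11] J. Ouaknine, A. Pouly, J. Sousa-Pinto and J. Worrell, *On the decidability of membership in matrix-exponential semigroups*, arXiv:1601.05002.

[12] R. Freivalds, *Probabilistic two-way machines*, Proc. MFCS (1981).

[13] A. Condon and R. J. Lipton, *On the complexity of space bounded interactive proofs*, Proc. FOCS (1989).

[14] A. Yakaryılmaz and A. C. C. Say, *Succinctness of two-way probabilistic and quantum finite automata*, Discrete Math. Theor. Comput. Sci. **12** (2010).

[15] A. C. C. Say and A. Yakaryılmaz, *Magic coins are useful for small-space quantum machines*, Quantum Inf. Comput. **17**, 1027 (2017).

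[16] P. Zanardi and M. Rasetti, *Noiseless quantum codes*, Phys. Rev. Lett. **79**, 3306 (1997).

[17] F. Ticozzi and L. Viola, *Quantum Markovian subsystems: invariance, attractivity, and control*, IEEE Trans. Autom. Contr. **53**, 2048 (2008).

[18] Yu. V. Matiyasevich, *Hilbert's Tenth Problem*, MIT Press (1993).

[19] H. Rogers, *Theory of Recursive Functions and Effective Computability*, McGraw-Hill (1967).

[20] E. B. Dynkin, *Maximal subgroups of the classical groups*, Amer. Math. Soc. Transl. Ser. 2 **6**, 245 (1957).
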